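\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of strong consistency in functional multiple
regression, under kernel regressors, with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong consistency theorem of Ruiz-Medina, Miranda and Espejo, for
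generalized least squares with kernel regressors and ARH(1) errors, is given
an elementary proof. One covariance identity shows that the estimation errors
have orthogonal increments. One telescoping sum then yields almost sure
convergence. The autoregressive structure is not used, and four of the six
original assumptions are dropped. A gap in the original argument is thereby
closed. The two remaining assumptions are shown to force finite dimension.
The proof only needs a weaker trace condition, which is verified in an
infinite-dimensional example.

\medskip
\noindent\textbf{Keywords} ARH(1) errors $\cdot$ generalized least squares
$\cdot$ kernel regressors $\cdot$ orthogonal increments $\cdot$ strong
consistency

\noindent\textbf{Mathematics Subject Classification} 62J05 $\cdot$ 60F15
$\cdot$ 62R10
\end{abstract}

\section{Introduction}

Consistency of least squares has long been studied in finite-dimensional
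linear models (see, for example, Drygas, 1971; 1976). For normal errors,
Anderson and Taylor (1976) obtain almost sure convergence whenever the inverse
of the design moment matrix tends to zero. Lai, Robbins and Wei (1979) extend
this conclusion to a class of errors containing the martingale differences
with bounded variances (see also Chen, Lai and Wei, 1981). A version for
multivariate martingales is derived in Dzhaparidze and Spreij (1993). These
extensions ask very little of the design, and their proofs are
correspondingly involved.

In function spaces, fixed effect models with dependent errors are analyzed in
Ruiz-Medina (2016). Ruiz-Medina, Miranda and Espejo (2019), hereafter RME,
introduce a multiple regression model whose regressors are operators on a
Hilbert space $H$, and whose errors form an autoregressive Hilbertian process
of order one, or ARH(1) process (see Bosq, 2000). Their Theorem~2 asserts that
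the generalized least squares estimator is strongly consistent, under six
assumptions, A1--A6. (All references to RME are to the arXiv version.) It is
later invoked, for long-range dependent errors, in Ovalle-Mu\~noz and
Ruiz-Medina (2024). RME construct the estimator from three lemmas on the
spectral expansion and inversion of the error covariance, and then bound the
estimation error by a product of norms. That bound need not tend to zero (see
Remark~\ref{gap} below). We know of no other proof of the theorem in the
literature.

This paper proves the theorem from second moments alone. No spectral
expansion, explicit inverse, whitening, maximal inequality, martingale
convergence theorem or law of large numbers is required. Two classical ideas
are combined. The first is that a best linear unbiased estimator is
uncorrelated with every linear unbiased estimator of zero (see Rao, 1973).
For nested samples, this makes the increments of the estimator orthogonal, a
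property familiar from recursive residuals (Brown, Durbin and Evans, 1975),
which also underlies the work of Anderson and Taylor (1976), and of Lai,
Robbins and Wei (1979). The second is the comparison of each index with the
preceding perfect square, as in the strong law of Rajchman (1932) (see Chung,
2001, Theorem 5.1.2).

Section~\ref{model} fixes the notation. The proof is given in
Section~\ref{est}, and consists of Lemmas~\ref{cov} and~\ref{trace} and
Theorem~\ref{main}. The remaining material is complementary. The Gaussian
case is discussed in Section~\ref{normal}, ordinary least squares in
Section~\ref{ols}, and an infinite-dimensional example in
Section~\ref{example}. Section~\ref{final} delimits the scope of the results.

\section{The model}\label{model}

Throughout, $H$ is a real separable Hilbert space, $\mathcal{L}(H)$ is the
space of bounded linear operators on it, and $^{T}$ denotes the adjoint. The
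observations are
\begin{equation}\label{reg}
Y_n=X_n^1(\beta_1)+\dots+X_n^p(\beta_p)+\varepsilon_n,\qquad n\geq 1,
\end{equation}
with unknown $\bb=(\beta_1,\dots,\beta_p)\in H^p$, given regressors
$X_n^j\in\mathcal{L}(H)$, and centered $H$-valued errors such that
$E\|\varepsilon_n\|^2<\infty$. The first $N$ equations are written as
$\Y_N=\X_N\bb+\be_N$, where $\X_N:H^p\to H^N$. The covariance operator
$\bC_N=E[\be_N\otimes\be_N]$ is of trace class, and satisfies
\begin{equation}\label{defC}
E\left[\ip{\be_N}{g}\ip{\be_N}{f}\right]=\ip{g}{\bC_Nf},\qquad f,g\in H^N.
\end{equation}
As in RME, $\bC_N$ is supposed to be injective, so that $\bC_N^{-1}$ is
defined on the dense subspace $\bC_N(H^N)$.

\begin{remark}
The model of RME is the special case where the $X_n^j$ are Hilbert--Schmidt,
and the errors are the stationary solution of
$\varepsilon_n=\rho(\varepsilon_{n-1})+\delta_n$, with i.i.d.\ innovations
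$\delta_n$, and $\|\rho^k\|<1$ for some $k$. Their Assumptions A1--A4 concern
the spectra of $\rho$ and $R_0=E[\varepsilon_1\otimes\varepsilon_1]$, and
termwise differentiation of a series. None of them is needed here, and neither
is the block factorization of $\bC_N$ in their equation (7). RME condition on
the regressors, and so do we: for a random design, all moments are understood
conditionally on the design.
\end{remark}

\section{Functional regression parameter estimation}\label{est}

Let $\bG_N=\X_N^T\bC_N^{-1}\X_N$, with domain
$D_N=\{b\in H^p:\X_Nb\in\bC_N(H^N)\}$. Generalized least squares presupposes
that $\bG_N$ has a bounded inverse $\V_N$. Precisely, for all $N$ from some
$N_0\geq 2$ on, we require that $\bG_N$ have dense range, and that
$\V_N\in\mathcal{L}(H^p)$ satisfy $\V_N\bG_Nb=b$ on $D_N$. The estimator
$\bh_N$ is an $H^p$-valued random variable solving the normal equations
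\begin{equation}\label{normaleq}
\ip{\bh_N}{\bG_Nb}=\ip{\Y_N}{\bC_N^{-1}\X_Nb}\quad\text{a.s.},\qquad b\in D_N.
\end{equation}
This is the estimator $\V_N\X_N^T\bC_N^{-1}\Y_N$ of RME, equation (32) (see
Lemma~\ref{trace}), written in a form that remains meaningful when
$\X_N^T\bC_N^{-1}$ is unbounded. Put
\[
e_N=\bh_N-\bb,\qquad t_N=\tr\V_N .
\]

\begin{lemma}\label{cov}
Each $\V_N$ is positive, so that $t_N\in[0,\infty]$. If $N_0\leq M\leq N$ and
$t_M<\infty$, then
\begin{equation}\label{incr}
E\|e_N\|^2=t_N\leq t_M,\qquad E\|e_N-e_M\|^2=t_M-t_N .
\end{equation}
\end{lemma}

\begin{proof}
For $u=\bG_Nb$, the vector $f=\bC_N^{-1}\X_Nb$ satisfies, by
\eqref{normaleq},
\begin{equation}\label{weights}
\X_N^Tf=u,\qquad \bC_Nf=\X_N\V_Nu,\qquad
\ip{e_N}{u}=\ip{\be_N}{f}\quad\text{a.s.}
\end{equation}
For $v$ in the range of $\bG_M$, take the corresponding vector of $H^M$, and
append $N-M$ zeros. This gives $g\in H^N$ with $\X_N^Tg=v$ and
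$\ip{e_M}{v}=\ip{\be_N}{g}$ a.s. Hence, by \eqref{defC},
\begin{equation}\label{key}
E\left[\ip{e_M}{v}\ip{e_N}{u}\right]
=\ip{g}{\bC_Nf}=\ip{g}{\X_N\V_Nu}=\ip{v}{\V_Nu}.
\end{equation}
Such $u$ and $v$ are dense. The case $M=N$ and Fatou's lemma give
$E\ip{e_N}{u}^2\leq\|\V_N\|\|u\|^2$ for every $u\in H^p$ and $N\geq N_0$. The
equality of the outer terms in \eqref{key} therefore extends by continuity to
all $u,v\in H^p$. In particular, $\V_N$ is symmetric, and
\[
E\ip{e_N}{u}^2=\ip{u}{\V_Nu},\qquad
E\ip{e_N-e_M}{u}^2=\ip{u}{\V_Mu}-\ip{u}{\V_Nu}.
\]
Summing over an orthonormal basis of $H^p$ gives \eqref{incr}.
\end{proof}

\subsection{Strong consistency}

The last two assumptions of RME read as follows, in the present notation.

\medskip
\noindent\textbf{Assumption A5.} $\|N\V_N-\mathbf{Q}\|_{\mathcal{L}(H^p)}\to0$,
for some $\mathbf{Q}\in\mathcal{L}(H^p)$.

\medskip
\noindent\textbf{Assumption A6.}
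$\bC_N^{-1}\X_N\X_N^T\bC_N^{-1}\in\mathcal{L}(H^N)$, for each $N\geq2$. That
is, with $K_N<\infty$ denoting its norm,
$\|\X_N^T\bC_N^{-1}f\|^2\leq K_N\|f\|^2$ for all $f\in\bC_N(H^N)$.

\medskip
\noindent No bound on the growth of $K_N$ is imposed, and $\mathbf{Q}$ may be
singular. Under \textbf{Assumption A6}, $\X_N^T\bC_N^{-1}$ extends to a bounded
operator $\A_N:H^N\to H^p$, and the estimator of RME is $\V_N\A_N\Y_N$.

\begin{lemma}\label{trace}
Under \textbf{Assumptions A5--A6}, $\dim H<\infty$, $t_N=O(1/N)$, and
$\V_N\A_N\Y_N$ solves \eqref{normaleq}.
\end{lemma}

\begin{proof}
Taking adjoints in $\A_N\bC_N=\X_N^T$ gives $\X_N=\bC_N\A_N^T$. Thus
$D_N=H^p$, and $\bG_N=\A_N\bC_N\A_N^T$ is self-adjoint and compact. The
identity $\V_N\bG_N$ of $H^p$ is then compact, so $d=\dim H^p<\infty$, and
$t_N\leq d\|\V_N\|=O(1/N)$. Finally, \eqref{normaleq} now reads
$\bG_N\bh_N=\A_N\Y_N$.
\end{proof}

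The next result contains Theorem~2 of RME.

\begin{theorem}\label{main}
In model \eqref{reg}, suppose that \textbf{Assumptions A5--A6} hold or, more
generally, that
\begin{equation}\label{sum}
\sum_{k\geq m}\tr\V_{k^2}<\infty,\quad\text{for some integer }m\geq\sqrt{N_0}.
\end{equation}
Then $\|\bh_N-\bb\|_{H^p}\to0$ almost surely, as $N\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{trace}, \textbf{Assumptions A5--A6} imply \eqref{sum}. For
$k\geq m$, put $s_k=t_{k^2}$, and
\[
W_k=\|e_{k^2}\|^2+\sum_{k^2<N<(k+1)^2}\|e_N-e_{k^2}\|^2 .
\]
The sum has $2k$ terms. By Lemma~\ref{cov}, each has mean at most
$s_k-s_{k+1}$, so
\[
EW_k\leq s_k+2k(s_k-s_{k+1})=3s_k+2(k-1)s_k-2ks_{k+1}.
\]
The last two terms telescope, and
\[
E\sum_{k\geq m}W_k\leq3\sum_{k\geq m}s_k+2(m-1)s_m<\infty .
\]
Hence $W_k\to0$ almost surely. Since $\|e_N\|^2\leq2W_k$ whenever
$k^2\leq N<(k+1)^2$, the result follows.
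\end{proof}

\begin{remark}\label{gap}
The argument in Section~3.2 of RME amounts to the inequality
\[
\|e_N\|^2\leq\|N\V_N\|^2\,K_N\,\frac{\|\be_N\|^2}{N^2},
\]
together with $\|\be_N\|^2/N^2\to0$. It overlooks the growth of $K_N$. Take
$H=\mathbb{R}$, $p=1$, $X_n^1=1$, $\rho=0$ and $R_0=1$. Then A1--A6 hold, with
$N\V_N=1$ and $K_N=N$, and the right-hand side equals
$N^{-1}\sum_{n\leq N}\varepsilon_n^2$, which tends to $1$. Here $e_N$ is the
sample mean of the errors. The theorem thus includes the strong law for
i.i.d.\ variables with finite variance, which any proof must either establish
or quote.
\end{remark}

\subsection{Asymptotic normality}\label{normal}

Theorem~1 of RME states that, for Gaussian errors, $\bG_N^{1/2}e_N/\sqrt{N}$
has a standard normal limit. This cannot hold as printed: in the example of
Remark~\ref{gap}, that quantity equals $e_N$, and tends to zero. A corrected
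statement follows from the computations above.

\begin{proposition}
If the error process is Gaussian, then $e_N\sim\mathcal{N}(0,\V_N)$, for every
$N\geq N_0$. If \textbf{Assumptions A5--A6} also hold, then $\bG_N^{1/2}e_N$ is
standard normal in $H^p$, and $\sqrt{N}e_N$ converges in distribution to
$\mathcal{N}(0,\mathbf{Q})$.
\end{proposition}

\begin{proof}
By \eqref{weights} and \eqref{key},
$E\exp(i\ip{e_N}{u})=\exp(-\ip{u}{\V_Nu}/2)$ for a dense set of $u$, hence for
all $u$. Under \textbf{Assumptions A5--A6}, the dimension is finite,
$\bG_N^{1/2}\V_N\bG_N^{1/2}$ is the identity, and $N\V_N\to\mathbf{Q}$.
\end{proof}

\section{Ordinary least squares}\label{ols}

When the error covariance is unknown, RME start from the ordinary least
squares estimator $\widetilde{\bb}_N=\mathbf{U}_N\X_N^T\Y_N$, where
$\mathbf{U}_N=(\X_N^T\X_N)^{-1}$. Its strong consistency is their
Proposition~1, whose proof refers to the argument discussed in
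Remark~\ref{gap}. Their Assumption $\widetilde{\mathrm{A5}}$ implies
$\|\mathbf{U}_N\|=O(1/N)$, so that proposition is contained in the next one.

\begin{proposition}
For Hilbert--Schmidt regressors and ARH(1) errors, if
$\|\mathbf{U}_N\|=O(1/N)$, then $\widetilde{\bb}_N\to\bb$ almost surely.
\end{proposition}

\begin{proof}
The compact operator $\X_N^T\X_N$ has a bounded inverse. Hence the dimension
is finite, and $\tau_N=\tr\mathbf{U}_N=O(1/N)$. The $(i,j)$ block of $\bC_N$
has norm at most $\|\rho^{|i-j|}\|\|R_0\|$, so
\[
\|\bC_N\|\leq\kappa:=\|R_0\|\Big(1+2\sum_{j\geq1}\|\rho^j\|\Big)<\infty .
\]
Thus $E\|L\be_N\|^2\leq\kappa\tr(LL^T)$, for any linear $L:H^N\to H^p$. Now
$\widetilde{\bb}_N-\bb=L_N\be_N$, with $L_N=\mathbf{U}_N\X_N^T$. For $M\leq N$,
let $L_M$ act on the first $M$ coordinates of $H^N$. Then $L_M\X_N$ is the
identity, whence
\[
L_ML_N^T=\mathbf{U}_N,\qquad
(L_N-L_M)(L_N-L_M)^T=\mathbf{U}_M-\mathbf{U}_N .
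\]
Therefore $\widetilde{\bb}_N-\bb$ satisfies \eqref{incr}, with $\kappa\tau_N$
in place of $t_N$, and with $\leq$ in place of the equalities. The proof of
Theorem~\ref{main} uses nothing more.
\end{proof}

\section{An infinite-dimensional example}\label{example}

By Lemma~\ref{trace}, \textbf{Assumptions A5--A6} cannot both hold when
$\dim H=\infty$. Condition \eqref{sum} has no such limitation. Let
$\{\phi_k\}_{k\geq1}$ be an orthonormal basis of $H$, let $p=1$, and set
\[
\rho\phi_k=r_k\phi_k,\qquad r_k=\frac{1}{k+1},\qquad X_n^1=\rho .
\]
Take ARH(1) errors, with any centered i.i.d.\ innovations having covariance
operator $\rho^4(I-\rho^2)$, so that $R_0=\rho^4$.

On the coordinates along $\phi_k$, the operator $\bC_N$ acts as
$r_k^4\Lambda$, where $\Lambda=(r_k^{|i-j|})_{i,j\leq N}$. For $N\geq2$, the
vector $w=(1,1-r_k,\dots,1-r_k,1)^T$ satisfies
$\Lambda w=(1+r_k)(1,\dots,1)^T$. Consequently,
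\[
\V_N\phi_k=\frac{r_k^2(1+r_k)}{N(1-r_k)+2r_k}\,\phi_k,\qquad
t_N\leq\frac{3}{N}\sum_{k\geq1}r_k^2\leq\frac{2}{N}.
\]
The normal equation for $b=\phi_k$ gives
\[
\ip{\bh_N}{\phi_k}
=\frac{\sum_{n\leq N}w_n\ip{Y_n}{\phi_k}}{r_k\sum_{n\leq N}w_n}.
\]
These coordinates have means $\ip{\bb}{\phi_k}$, and their variances add up to
$t_N$. They therefore define an $H$-valued random variable, which solves
\eqref{normaleq} for every $b\in D_N$, by Parseval's identity.
Theorem~\ref{main} gives its strong consistency in the norm of $H$. In this
example, \textbf{Assumption A5} holds with
$\mathbf{Q}=\rho^2(I+\rho)(I-\rho)^{-1}$, while \textbf{Assumption A6} fails.

\section{Final comments}\label{final}

Theorem~2 of RME is true as stated. It remains true without A1--A4, for bounded
regressors, and for square-integrable errors that need be neither stationary
nor autoregressive. For an infinite-dimensional parameter, A5--A6 should be
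replaced by \eqref{sum}. It suffices, for instance, to delete A6 and to require
the convergence in A5 in the trace norm.

Condition \eqref{sum} is not claimed to be necessary. In finite dimension, the
results cited in the Introduction need less of the design, at the price of
stronger assumptions on the errors. Finally, identity \eqref{key} depends on
weighting by the true error covariance. The plug-in estimator in Remark~4 of
RME, which uses an estimated covariance, is not treated here.

\end{document}
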